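\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}

\title{When Do Semiparametric Expectile and Quantile Curves Cross?\\
Sharp Thresholds for Heavy-tailed and Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heterogeneity is often studied by fitting regression curves at many levels, and a common argument for expectiles is that their fitted curves cross less often than quantile curves. We determine when this is true in partially linear spline models with heavy-tailed errors. With $n$ observations, $k$ knot intervals and tail index $\nu>1$, the expectile curves at levels $1/J,\ldots,(J-1)/J$ cross with probability of exact order $\min\{1,k^{\nu}(J/n)^{\nu-1}\}$, once $J$ exceeds a constant. This holds for any fixed number of additive components. With one nonparametric component, the quantile curves are ordered with overwhelming probability if $J\ll n/(k\log n)$, and cross with probability tending to one if $J\gg n/(k\log n)$. Thus the usual ranking is reversed on these grids, and the two critical grid sizes differ by a power of $n$. The usual ranking is correct on a continuum of central levels, precisely when $k=o(n^{1-1/\nu})$. Finally, capping the $\lceil k\log n\rceil$ largest responses gives expectile curves that have both advantages, without knowledge of $\nu$.
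\end{abstract}

\section{Introduction}

When data are heterogeneous, one regression curve does not describe the response. Quantile regression \citep{KB78} and expectile regression \citep{NP87} replace it by a family of curves indexed by a level $\alpha\in(0,1)$. They use the losses
\[
\chi_\alpha(r)=|\alpha-\I(r<0)|\,|r|,\qquad \phi_\alpha(r)=|\alpha-\I(r<0)|\,r^2 .
\]
The population curves increase with $\alpha$. The fitted curves need not, and once they cross they no longer describe a conditional distribution.

Partially linear additive models are a standard setting for both methods. \citet{SW16} studied the quantile version and \citet{ZYZ19} the expectile version, with errors that have only finitely many moments. One of the two main reasons given by \citet{ZYZ19} for preferring expectiles is the risk of crossing under B-spline approximation. They rely on the simulations of \citet{W15}, in which expectile curves crossed less often. To our knowledge no theorem supports or refutes this comparison.

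Most work on crossing concerns its removal, by restricting the model \citep{He97}, constraining the fit \citep{BRW10} or rearranging it \citep{CFG10}. Less is known about when it happens. Linear quantile fits are monotone at the centroid of the design \citep{BK82}. The closest result to ours is due to \citet{NeP08}. In a linear model of fixed dimension they observe that the full quantile process is not monotone away from the centroid, and prove monotonicity along grids with mesh roughly $n^{-1/2}$ or coarser. Approximations of the quantile process \citep{Po12,BCCF19} can be used to obtain other sufficient conditions. Sup-norm bounds for spline least squares are given by \citet{Hu03} and, under moment conditions, by \citet{CC15}. Error bounds cannot show that crossing occurs, however, since inaccurate curves may still be ordered.

In this article we find the order of the crossing probability for expectile curves and the critical mesh for quantile curves. The two methods fail for different reasons. Quantile curves cross at nearby levels, because the band between two curves occasionally contains too few observations. Expectile curves have no such limit of resolution. They cross because one large response forces the fit at a high level to dive below the fit at a lower level in a neighbouring knot interval. With polynomial tails and polynomially many knots, the second failure comes first. It can be removed by capping a few responses. Truncation is a familiar way to improve accuracy under heavy tails \citep{FLW17,MTWZ22}; here it restores the ordering.

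Section 2 describes the model and the three estimators. Section 3 states the theorems and Section 4 compares the methods. All proofs are in the Appendix.

\section{Methodology}

\subsection{Partially linear additive expectile and quantile regression}

We observe independent copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)$, where $X=(x,z)\in\X=[-1,1]^q\times[0,1]^d$ and
\begin{equation}\label{model}
Y=\mu(X)+\sigma(X)\eta .
\end{equation}
The error $\eta$ is independent of $X$, and both $\mu$ and $\sigma$ have the form $x'\beta+\sum_{j=1}^d g_j(z_j)$. Let $e(\alpha)$ be the $\alpha$-expectile of $\eta$ and $F$ its distribution function. The conditional expectiles and quantiles are
\[
m_\alpha=\mu+e(\alpha)\sigma,\qquad Q_\alpha=\mu+F^{-1}(\alpha)\sigma .
\]
Both methods are therefore correctly specified at every level.

The dimensions $q\ge0$ and $d\ge1$ are fixed. In a sparse high-dimensional model, $x$ collects the active covariates and the fits below are the oracle estimators. Conclusions that hold with probability tending to one also apply to refitting after a consistent selection step.

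Divide $[0,1]$ into $k=k_n$ equal knot intervals. Let $B_1,\ldots,B_{k+l}$ be the uniform B-splines of a fixed degree $l\ge1$ on these intervals, and put
\[
\F=\Big\{x'\beta+\sum_{j=1}^d\sum_{s=1}^{k+l}\gamma_{js}B_s(z_j)\Big\}.
\]
The fitted curves are
\begin{equation}\label{fits}
\hat m_\alpha=\arg\min_{f\in\F}\sum_{i=1}^n\phi_\alpha(Y_i-f(X_i)),\qquad
\hat Q_\alpha=\arg\min_{f\in\F}\sum_{i=1}^n\chi_\alpha(Y_i-f(X_i)).
\end{equation}
If there are several minimizers, we take the one of smallest $L_2(\X)$ norm.

A family $(f_\alpha)$ \emph{crosses on} a set of levels if $f_{\alpha'}(X)<f_\alpha(X)$ for some $\alpha<\alpha'$ in that set and some $X\in\X$. For an even integer $J=J_n$ we consider the grid and the interval
\[
\G_J=\{1/J,2/J,\ldots,1-1/J\},\qquad \mathcal I_J=[1/J,1-1/J].
\]

\subsection{Algorithm for capped expectile curves}

The third estimator modifies the data once, in the same way for all levels.
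\begin{enumerate}
\item Let $T$ be the $\lceil k\log n\rceil$-th largest of $|Y_1|,\ldots,|Y_n|$.
\item Replace $Y_i$ by $\tilde Y_i=\max\{-T,\min(Y_i,T)\}$.
\item Compute the expectile fit in \eqref{fits} from $(X_i,\tilde Y_i)$, and call it $\hat m^{\rm c}_\alpha$.
\end{enumerate}
The levels are still fitted separately, without constraints.

\section{Asymptotic theory}

We use the following conditions, in which $c_0$ and $C_0$ are positive constants.

\begin{condition}\label{c1}
The density of $X$ on $\X$ and the function $\sigma$ take values in $[c_0,C_0]$, and $|\mu|\le C_0$.
\end{condition}

\begin{condition}\label{c2}
For some $\nu>1$, the error has a differentiable density $p$ with
\[
c_0\le (1+|y|)^{1+\nu}p(y)\le C_0,\qquad (1+|y|)\,|p'(y)|\le C_0\,p(y).
\]
\end{condition}

\begin{condition}\label{c3}
$k\le n^{1-c_0}$, and there are $\tilde\mu,\tilde\sigma\in\F$ with $\|\tilde\mu-\mu\|_\infty+\|\tilde\sigma-\sigma\|_\infty\to0$.
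\end{condition}

\begin{condition}\label{c4}
$k\ge n^{c_0}$.
\end{condition}

Condition \ref{c2} covers Student's $t_\nu$ and allows skewness and infinite variance. When $k\to\infty$, the approximation in Condition \ref{c3} needs only continuity of the additive components. The choice $k\asymp n^{1/(2r+1)}$ for $r$-smooth components, used by \citet{ZYZ19}, satisfies Conditions \ref{c3} and \ref{c4}. Throughout,
\[
\rho=\rho_n=\frac{k\log n}{n}.
\]

\subsection{Expectile curves}

\begin{theorem}\label{thmE}
Assume Conditions \ref{c1}--\ref{c4}, and let $\pi_n=k^\nu(J/n)^{\nu-1}$. There are positive constants $c,C,J_0,n_0$ such that, for all $n\ge n_0$ and all even $J\ge J_0$,
\[
c\min\{1,\pi_n\}\le\Prob(\hat m\text{ crosses on }\G_J)\le\Prob(\hat m\text{ crosses on }\mathcal I_J)\le C\pi_n .
\]
If $J\to\infty$ and $\pi_n\to\infty$, both probabilities tend to one.
\end{theorem}

Taking $J$ fixed shows that the expectile curves are ordered on every compact subinterval of $(0,1)$, with probability tending to one, if and only if $k=o(n^{1-1/\nu})$. For the ``if'' part, Condition \ref{c2} can be replaced by the assumption that $F$ is continuous and $\E|\eta|^\nu<\infty$; see the end of the proof. In particular a finite variance suffices when $k=o(\sqrt n)$.

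The quantity $\pi_n$ has a simple meaning. At level $1-1/J$, the positive residuals in one knot interval add up to about $(n/k)J^{-(1-1/\nu)}$. Up to constants, $\pi_n$ is the expected number of responses that exceed this total on their own. The main step of the proof is that one such response forces a crossing. This depends on $l\ge1$: for a univariate piecewise constant fit the curves are sample expectiles within cells, and never cross.

\subsection{Quantile curves}

\begin{theorem}\label{thmQ}
Assume Conditions \ref{c1}--\ref{c3} and $d=1$.
\begin{enumerate}
\item[(i)] Suppose $J\rho_n\to0$. For every $A>0$ there is $\varepsilon_n\to0$ such that, for large $n$, with probability at least $1-n^{-A}$,
\[
\left\|\frac{\hat Q_{\alpha'}-\hat Q_\alpha}{Q_{\alpha'}-Q_\alpha}-1\right\|_\infty\le\varepsilon_n
\quad\text{for all }\alpha,\alpha'\in\mathcal I_J\text{ with }\alpha'-\alpha\ge1/J .
\]
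In particular, $\Prob(\hat Q\text{ crosses on }\G_J)\le n^{-A}$.
\item[(ii)] Suppose $J\rho_n\to\infty$. For every fixed nonempty open interval $I\subset(0,1)$,
\[
\Prob(\hat Q\text{ crosses on }\G_J\cap I)\to1 .
\]
\end{enumerate}
\end{theorem}

Condition \ref{c4} is not needed here. The case $k=l=1$ is ordinary linear quantile regression, for which the critical mesh in model \eqref{model} is therefore $(\log n)/n$.

\subsection{Capped expectile curves}

\begin{theorem}\label{thmC}
Assume Conditions \ref{c1}--\ref{c4} and $J\rho_n\to0$. If $d\ge2$, assume also that $J\le n/k^{1+\epsilon}$ for some fixed $\epsilon>0$. For every $A>0$ there is $\varepsilon_n\to0$ such that, for large $n$, with probability at least $1-n^{-A}$,
\[
\|\hat m^{\rm c}_\alpha-m_\alpha\|_\infty\le\varepsilon_n(1+|e(\alpha)|),\qquad
\left\|\frac{\hat m^{\rm c}_{\alpha'}-\hat m^{\rm c}_\alpha}{m_{\alpha'}-m_\alpha}-1\right\|_\infty\le\varepsilon_n
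\]
for all distinct $\alpha,\alpha'\in\mathcal I_J$. In particular, $\Prob(\hat m^{\rm c}\text{ crosses on }\mathcal I_J)\le n^{-A}$.
\end{theorem}

The target here is the expectile of the original response, and the two levels may be arbitrarily close.

\section{Comparison of the methods}

The table summarizes the results for $d=1$ and $n^{c_0}\le k=o(n^{1-1/\nu})$. Equal nominal levels are comparable for the two methods, because Condition \ref{c2} gives $\Prob(\eta>e(\alpha))\asymp1-\alpha$ for $\alpha\ge1/2$.

\begin{center}
\begin{tabular}{lccc}
\toprule
 & Crossing probability on $\G_J$, & Critical & All levels in a\\
 & $J_0\le J\ll n/(k\log n)$ & order of $J$ & compact interval\\
\midrule
Expectile & $\asymp\min\{1,k^\nu(J/n)^{\nu-1}\}$ & $n/k^{\nu/(\nu-1)}$ & ordered\\
Quantile & below every power of $1/n$ & $n/(k\log n)$ & cross\\
Capped expectile & below every power of $1/n$ & at least $n/(k\log n)$ & ordered\\
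\bottomrule
\end{tabular}
\end{center}

The last column is the sense in which expectiles cross less often. The other two columns show that heavy tails reverse the comparison. For example, take $k\asymp n^{1/5}$ and $t_5$ errors, one of the two error laws simulated by \citet{ZYZ19}. The critical number of curves is $n^{3/4}$ for expectiles and $n^{4/5}/\log n$ for quantiles. Between these orders, with probability tending to one, the expectile curves cross and the quantile curves do not.

These statements are asymptotic, and our proof gives no numerical value for $J_0$. They do not contradict simulations with moderate samples or coarse grids. We have not treated growing $q$, or the quantile threshold for $d\ge2$.

\section{Appendix}

\subsection{Notation}

Fix $A>\nu$, and fix $\epsilon\in(0,1/(\nu-1)]$ so small that $k^{1+\epsilon}\le n$. Constants $c,C$ may depend on $A,\epsilon,q,d,l$ and the conditions, and may change from line to line. All statements are for large $n$. We write $N=n/k$, and $P_n$ and $P$ for the empirical and true laws of $(X,Y)$. The norm $\|\cdot\|_2$ is that of $L_2(\X)$, and $|\cdot|_r$ is the $\ell_r$ norm of a vector.

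A \emph{slab} is a set $\{X:z_j\in I\}$, where $I$ is a knot interval. For a function $\varphi$ and a signed measure $\Gamma$, such as $\varphi P_n$, put
\[
[\varphi]=k\max_{\text{slabs }S}P_n(|\varphi|\I_S),\qquad
\|\Gamma\|_*=\max\Big\{k\max_{j,s}|\Gamma(B_s(z_j))|,\ \max_{a\le q}|\Gamma(x_a)|\Big\}.
\]
Then $\|\varphi P_n\|_*\le C[\varphi]$.

\subsection{Preliminary facts}

The B-splines are continuous, nonnegative and sum to one. Each is supported on $l+1$ consecutive knot intervals, cut off at $0$ and $1$, and is positive inside its support. The $l+1$ B-splines that do not vanish on a knot interval form a basis of the polynomials of degree at most $l$ there \citep{Sch07}. Hence, on a knot interval, the largest of the corresponding coefficients of a spline in absolute value, its sup norm, and its $L_1$ and $L_2$ averages are all comparable.

The conditional density of $Y$ is of order $(1+|y|)^{-1-\nu}$, uniformly in $X$. So
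\begin{equation}\label{tail}
\Prob(|Y|>y\mid X)\le Cy^{-\nu},\qquad \E\{|Y|\I(|Y|>y)\mid X\}\le Cy^{1-\nu}.
\end{equation}
The conditions are preserved by $Y\mapsto-Y$. We therefore treat levels $\alpha\ge1/2$, and include the reflected events in the good event $\Omega$ below.

For expectiles we index the levels by $\theta=(1-\alpha)/\alpha\in(0,1]$, and write $e_\theta$, $m_\theta$ accordingly. Put
\[
u_\theta=\theta^{-1/\nu},\qquad \psi_\theta(r)=\theta^{-1}r_+-r_- .
\]
The fit $f$ solves $P_n\{\psi_\theta(Y-f)v\}=0$ for all $v\in\F$, and $\E(\eta-e_\theta)_+=\theta\,\E(e_\theta-\eta)_+$. For $e\ge\E\eta$ we have $\E(\eta-e)_+\asymp(1+|e|)^{1-\nu}$ and $\E(e-\eta)_+\asymp1+|e|$. It follows that
\begin{equation}\label{edot}
1+|e_\theta|\asymp u_\theta,\qquad
\dot e_\theta:=\frac{de_\theta}{d\log(1/\theta)}
=\frac{\theta^{-1}\E(\eta-e_\theta)_+}{\theta^{-1}\Prob(\eta>e_\theta)+\Prob(\eta\le e_\theta)}\asymp u_\theta .
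\end{equation}
Choose $c_1$ small and $C_1$ large so that
\[
|y-m_\theta(X)|\le c_1u_\theta\quad\Longrightarrow\quad 1+|y|\asymp u_\theta\ \text{ and }\ y\ge b_\theta:=c_1u_\theta-C_1 .
\]
Finally let $W_\theta=1+\theta^{-1}\I(Y>b_\theta)$. Then $\E(W_\theta\mid X)\le C$.

\subsection{Lemmas and proofs of the theorems}

Call a function \emph{elementary} if it is piecewise polynomial in $(X,Y,\mu(X),\sigma(X))$, with pieces described by polynomial inequalities. The degrees and the number of inequalities must be bounded by a sufficiently large constant depending only on $q,d,l$. The coefficients are arbitrary, so in applications they may depend on the data.

\begin{lemma}[Uniform deviations]\label{dev}
With probability at least $1-n^{-A-1}$, every elementary $\varphi$ with $|\varphi|\le H$ satisfies
\[
|P_n\varphi-P\varphi|\le\kappa P|\varphi|+\frac{CH\log n}{\kappa n}\qquad\text{for all }\kappa\in(0,1].
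\]
\end{lemma}

\begin{proof}
The sets $\{\varphi>y\}$ and $\{\varphi<-y\}$ belong to a fixed Vapnik--Chervonenkis class. The relative deviation inequalities \citep[Theorem 5.1]{BBL05} give, with the stated probability,
\[
|P_nD-PD|\le C\{\max(P_nD,PD)\,n^{-1}\log n\}^{1/2}
\]
for all sets $D$ in the class. This implies the claim for indicators. Integrate over $y\in(0,H)$.
\end{proof}

Suppose $\varphi$ is elementary on each slab, $|\varphi|\le H$ and $\E(|\varphi|\mid X)\le a$. Applying the lemma on each slab, and summing over slabs for the coordinates of $x$, gives
\begin{equation}\label{dev2}
[\varphi]\le C(a+H\rho),\qquad \|\varphi(P_n-P)\|_*\le C(\kappa a+H\rho/\kappa).
\end{equation}

Put $\theta_{\min}=\rho$ if $d=1$, and $\theta_{\min}=k^{1+\epsilon}/n$ if $d\ge2$. For one spline component, the next lemma rests on the classical band matrix argument. For $d\ge2$ we assume Condition \ref{c4}.

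\begin{lemma}[Sup-norm stability]\label{stab}
There is an event $\Omega$ of probability at least $1-n^{-A}$ on which Lemma \ref{dev} holds, $P_nh^2\ge c\|h\|_2^2$ for all $h\in\F$, and
\[
\|h\|_\infty\le C\|whP_n\|_*
\]
for all $h\in\F$, all $\theta\in[\theta_{\min},1]$ and all weights with $1\le w_i\le W_\theta(Y_i)$. If $d=1$ and $c\le w(X)\le C$, then also $\|h\|_\infty\le C\|whP\|_*$.
\end{lemma}

\begin{proof}
We use the following case of the matrix Bernstein inequality \citep{Tr12}. Take independent positive semidefinite matrices of dimension at most $n$ and norm at most $R$, whose sum has a mean of bounded norm. With probability at least $1-n^{-A-2}$, the sum is within $C(\sqrt{R\log n}+R\log n)$ of its mean. Since $\|h\|_\infty^2\le Ck\|h\|_2^2$ on $\F$, applying this in an orthonormal basis with $R=Ck/n$ gives $P_nh^2\ge c\|h\|_2^2$.

Let $\Lambda=wP_n$ or $wP$. Then $\Lambda h^2\ge c\|h\|_2^2$, and every slab has $\Lambda$-mass at most $C/k$ by \eqref{dev2}. Write $h=x'\beta+\sum_jh_j(z_j)$ with $\int h_j=0$ for $j\ge2$. Let $\gamma=(\gamma_j)_{j\le d}$ be the spline coefficients and $a=\|h\Lambda\|_*$. The summands of $h$ are orthogonal in $L_2(\X)$, so
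\[
c\|h\|_2^2\le\Lambda h^2\le a(|\beta|_1+|\gamma|_1/k)\le Ca\|h\|_2 .
\]
Hence $|\beta|_1\le Ca$ and $|\gamma|_2\le Ca\sqrt k$.

For each $j$, the matrix $(k\Lambda\{B_s(z_j)B_{s'}(z_j)\})_{s,s'}$ is banded and has spectrum in $[c,C]$. By \citet{DMS84}, the entries of its inverse are at most $C\omega^{|s-s'|}$ in absolute value, for a constant $\omega<1$. Let $E$ be the block diagonal matrix of these bounds. Its $\ell_2$ and $\ell_\infty$ operator norms are bounded. Solving for each $\gamma_j$ gives the entrywise inequality
\begin{equation}\label{entry}
|\gamma|\le Ca\mathbf 1+EG|\gamma| .
\end{equation}
Here $G$ has zero diagonal blocks, and its other entries are any upper bounds for $k\Lambda\{B_s(z_j)B_{s'}(z_{j'})\}$, $j\ne j'$. If $d=1$ then $G=0$ and we are done.

Let $d\ge2$. Take a power of two $\theta_0\le1$ with $\theta\le\theta_0<2\theta$. As $W_\theta\le2W_{\theta_0}$, we may form $G$ from the measure $2W_{\theta_0}P_n$. Its row sums are bounded by \eqref{dev2}, and the entries of $\bar G=\E G$ are at most $C/k$. Apply the Bernstein inequality to the full weighted Gram matrix, with $R=Ck/(n\theta_0)\le Ck^{-\epsilon}$, and delete the diagonal blocks. For all $O(\log n)$ values of $\theta_0$, the matrix $D=G-\bar G$ then has spectral norm at most $k^{-\epsilon/3}$.

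Iterating \eqref{entry} $r=\lceil3/(2\epsilon)\rceil$ times gives $|\gamma|\le Ca\mathbf 1+(EG)^r|\gamma|$. Moreover,
\[
(EG)^r=\sum_{i=0}^{r-1}(EG)^iE\bar G(ED)^{r-1-i}+(ED)^r .
\]
Both $\bar G$ and $(ED)^r$ have norm at most $Ck^{-1/2}$ from $\ell_2$ to $\ell_\infty$, and therefore so does $(EG)^r$. Thus $|\gamma|_\infty\le Ca$.
\end{proof}

\begin{lemma}[Localization]\label{loc}
Let $R$ be a finite convex function on $\F$, let $\Gamma\in\partial R(f_0)$, and let $r>0$. Suppose that no $f$ with $\|f-f_0\|_\infty=r$ has $s\Gamma\in\partial R(f)$ for an $s\in[0,1]$. Then every minimizer of $R$ satisfies $\|f-f_0\|_\infty<r$.
\end{lemma}

\begin{proof}
Consider the set of $s\in[0,1]$ for which $R-s\Gamma$ has a global minimizer in the closed ball. This set is closed and contains $1$. For $s$ in the set, the minimum over the sphere strictly exceeds the minimum over the ball. This persists for nearby $s$, so by convexity the set is also open in $[0,1]$. It therefore contains $0$. The minimizers of $R$ form a convex set that meets the ball and misses the sphere.
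\end{proof}

\begin{lemma}[Ordering of expectile fits]\label{order}
Let $\delta\in[\theta_{\min},1]$ satisfy $\delta/\rho\to\infty$, and put $L=(\delta/\rho)^{1/(2\nu)}$. Let $\tilde Y$ be $Y$ capped at $\pm T$, where $Lu_\delta\le T\le\infty$, and let $f_\theta$ be the expectile fit to $\tilde Y$. There is a constant $\kappa_0\in(0,1)$ with the following property. Suppose that $\Omega$ holds and, for some $\kappa\le\kappa_0$,
\begin{equation}\label{H}
[\tilde Y\,\I(|Y|>Lu_\theta)]\le\kappa\,\theta u_\theta\qquad\text{for all }\theta\in[\delta,1].
\end{equation}
Then, with $\varepsilon=C\kappa+o(1)\le\min(c_1,1/2)$ and for all distinct $\theta,\theta'\in[\delta,1]$,
\[
\|f_\theta-m_\theta\|_\infty\le\varepsilon u_\theta,\qquad
\Big\|\frac{f_{\theta'}-f_\theta}{m_{\theta'}-m_\theta}-1\Big\|_\infty\le\varepsilon .
\]
The $o(1)$ term is deterministic and depends only on $n$ and $\delta/\rho$.
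\end{lemma}

\begin{proof}
Fix $\theta$ and drop it from $u,m,W,\psi,\dot e$.

\emph{The fit.} Put $\tilde m=\tilde\mu+e_\theta\tilde\sigma\in\F$, so that $\|\tilde m-m\|_\infty=o(u)$. Let
\[
\xi=\psi(\tilde Y-\tilde m),\qquad \xi^0=\psi(Y-m)\I(|Y|\le Lu).
\]
We have $|\xi^0|\le CLu/\theta$ and $\E(|\xi^0|\mid X)\le Cu$. Since $\E\{\psi(Y-m)\mid X\}=0$, \eqref{tail} gives $|\E(\xi^0\mid X)|\le CuL^{1-\nu}$. By \eqref{dev2},
\begin{equation}\label{score}
\|\xi^0P_n\|_*\le Cu\{L^{1-\nu}+(L\rho/\delta)^{1/2}\}=o(u).
\end{equation}
Also $|\xi-\xi^0|\le o(u)W+C\theta^{-1}|\tilde Y|\I(|Y|>Lu)$ and $[W]\le C$. Therefore $\|\xi P_n\|_*\le(C\kappa+o(1))u$.

Suppose that $\|f-\tilde m\|_\infty\le c_1u/2$, and that the gradient of the empirical loss at $f$ is $s$ times its gradient at $\tilde m$, with $s\in[0,1]$. Then
\[
P_n\{w(f-\tilde m)v\}=(1-s)P_n(\xi v)\qquad(v\in\F),
\]
where $w_i\in[1,1/\theta]$ is a secant slope of $\psi$. If $Y_i\le b_\theta$, both residuals are nonpositive and $w_i=1$. So $1\le w\le W$, and Lemma \ref{stab} gives $\|f-\tilde m\|_\infty\le(C\kappa+o(1))u$. For small $\kappa_0$, Lemma \ref{loc} with twice this radius proves the first claim.

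\emph{The increments.} The loss is strongly convex on $\Omega$, so $f_\theta$ is continuous in $\theta$. Take $\theta'<\theta$ so close to $\theta$ that both fits are within $\varepsilon_1u$ of $m$. Here $\varepsilon_1=C\kappa+o(1)\le c_1$, and we may assume $\|\tilde\sigma-\sigma\|_\infty\le\varepsilon_1$. Put $D=(f_{\theta'}-f_\theta)/(\theta/\theta'-1)$. Subtracting the two sets of normal equations gives
\[
P_n\{w(D-\dot e\tilde\sigma)v\}=P_n(\zeta v)\quad(v\in\F),\qquad
\zeta=\theta^{-1}(\tilde Y-f_{\theta'})_+-w\dot e\tilde\sigma ,
\]
where $w$ is the secant slope of $\psi$ between the two residuals. Again $1\le w\le W$.

Let $w^0=\theta^{-1}\I(Y>m)+\I(Y\le m)$. By \eqref{edot}, $\theta^{-1}(Y-m)_+-w^0\dot e\sigma$ has conditional mean zero. Its product $\zeta^0$ with $\I(|Y|\le Lu)$ obeys the same three bounds as $\xi^0$, and hence satisfies \eqref{score}. Further,
\[
|\zeta-\zeta^0|\le C\varepsilon_1uW+Cu\theta^{-1}\I(|Y-m|\le\varepsilon_1u)+C\theta^{-1}|\tilde Y|\I(|Y|>Lu).
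\]
Since $\Prob(|Y-m|\le\varepsilon_1u\mid X)\le C\varepsilon_1\theta$, \eqref{dev2} and \eqref{H} give $\|\zeta P_n\|_*\le(C\kappa+o(1))u$. Lemma \ref{stab} and $\dot e\asymp u$ now yield
\[
\|D/(\dot e\sigma)-1\|_\infty\le C\kappa+o(1).
\]
Let $\theta'\uparrow\theta$. The right Dini derivatives of $f_\theta(X)$ with respect to $\log(1/\theta)$ lie between $1-\varepsilon$ and $1+\varepsilon$ times $\dot e\sigma(X)$, which is the derivative of $m_\theta(X)$. By continuity, the increments satisfy the same bounds.
\end{proof}

We next describe the largest responses, under Condition \ref{c4}. For $M\ge n^{1/\nu}$, call an observation \emph{large} if $|Y_i|>M/\log^2n$, and \emph{ordinary} otherwise. Let $\mathcal S(M)$ be the event that
\begin{itemize}
\item there are at most $(\log n)^{2\nu+1}$ large observations, and
\item in each coordinate $z_j$, they are at distance at least $(\log n)/k$ from each other and from $\{0,1\}$.
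\end{itemize}
By \eqref{tail}, the expected number of large observations is at most $CnM^{-\nu}\log^{2\nu}n$. Markov's inequality and union bounds over single observations and pairs give, uniformly in $M$,
\begin{equation}\label{sep}
\Prob(\mathcal S(M)^c)=o(nM^{-\nu}).
\end{equation}
Put
\[
\mathcal E(M)=\Omega\cap\mathcal S(M)\cap\{\max_i|Y_i|\le M\},\qquad
\theta_M=\min\Big\{1,\Big(\frac{2M}{\kappa_0N}\Big)^{\nu/(\nu-1)}\Big\}.
\]
Then $\theta_M\ge\min\{1,k^{\nu/(\nu-1)}/n\}\ge k^{1+\epsilon}/n$, and so $N\theta_M\ge n^c$.

On $\mathcal E(M)$ a slab contains at most one large observation. Applying \eqref{dev2} to the ordinary ones gives
\begin{equation}\label{slab}
[Y\I(|Y|>y)]\le C(1+y)^{1-\nu}+(1+o(1))M/N\qquad(y\ge0).
\end{equation}
If $\theta_M<1$, this verifies \eqref{H} with $T=\infty$, $\delta=\theta_M$ and $\kappa=\kappa_0$, because $\theta u_\theta=u_\theta^{1-\nu}\ge2M/(\kappa_0N)$. Hence, on $\mathcal E(M)$ and when $\theta_M<1$,
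\begin{equation}\label{base}
\text{the fits $\hat m_\theta$, $\theta\in[\theta_M,1]$, are strictly ordered and satisfy $\hat m_\theta\ge b_\theta$.}
\end{equation}

\begin{lemma}[One large response forces a crossing]\label{force}
For every $a\in(0,1)$ there is $K$ such that the following holds for all large $n$ and all $M\ge n^{1/\nu}$. On $\mathcal E(M)\cap\{\max_iY_i\ge aM\}$, the family $\hat m$ crosses on $\G_J$ for every even $J\ge K/\theta_M$.
\end{lemma}

\begin{proof}
Suppose not. Then there is a sequence of samples in these events, with $n\to\infty$ and $J\theta_M\to\infty$, for which no crossing occurs on $\G_J$. We argue deterministically along this sequence and pass to subsequences freely.

\emph{Step 1: a lower bound for a high-level fit.} Choose a grid level with $\theta/\theta_M\to0$ and $N\theta\to\infty$. For instance, let $1-\alpha$ be the smallest multiple of $1/J$ that is at least $(\theta_M/N)^{1/2}$. Write $f=\hat m_\theta$ and $U=M/(N\theta_M)$. Then
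\[
c\le U\le Mn^{-c},\qquad U^{1-\nu}\le CM/N,\qquad [Y]\le CU,
\]
the last by \eqref{slab}. We claim that $f\ge b$ on $\X$ for a number $b$ satisfying
\begin{equation}\label{floor}
|b|\le CU,\qquad \E\{(Y-b)_+\mid X\}\le CM/N .
\end{equation}
If $\theta_M<1$, take a grid level $\theta'\in[\theta_M,\min(2\theta_M,1)]$. Absence of crossing and \eqref{base} give $f\ge\hat m_{\theta'}\ge b_{\theta'}$, and $b=b_{\theta'}$ satisfies \eqref{floor}. If $\theta_M=1$, compare $f$ with the least squares fit, whose level belongs to $\G_J$. By Lemma \ref{stab} that fit has sup norm at most $C[Y]\le CM/N$, so we can take $b=-CM/N$.

\emph{Step 2: rescaled normal equations.} Put
\[
g=\frac{\theta N}{M}(f-b)\ge0,\qquad \lambda_i=\frac{(Y_i-f(X_i))_+}{M}\in[0,2],\qquad \varkappa=(\theta/\theta_M)^{1/2}\to0 .
\]
The normal equations are $\sum_iv(X_i)(Y_i-f(X_i))_+=\theta\sum_iv(X_i)(f(X_i)-Y_i)_+$. We have $|(f-Y)_+-(f-b)|\le|Y|+|b|$ and $\theta NU/M=\varkappa^2$. So, uniformly over all $B=B_s(z_j)$,
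\begin{equation}\label{balance}
kP_n(Bg)=\sum_iB(X_i)\lambda_i+o(1).
\end{equation}
Let $\lambda(D)$ be the sum of the $\lambda_i$ over the ordinary observations with $X_i\in D$. For sets $D\subset\X$ with elementary indicator, and for slabs $S$, we have uniformly
\begin{equation}\label{mass}
\lambda(D)\le CkP(D)+o(1),\qquad \lambda(S\cap\{g\ge\varkappa\})=o(1).
\end{equation}
For the first bound, use $\lambda_i\le(Y_i-b)_+/M$, \eqref{floor} and Lemma \ref{dev}. The remainder is at most $C(M/\log^2n+|b|)(\log n)/M=o(1)$. For the second, $g\ge\varkappa$ implies $f\ge b+U/\varkappa\ge U/(2\varkappa)$. By \eqref{tail} and \eqref{dev2}, the sum is at most $C(N/M)(U/\varkappa)^{1-\nu}+C/\log n=o(1)$.

\emph{Step 3: $g$ vanishes away from the large observations.} Since $g$ is additive and nonnegative on a product set, we can write $g=g_0(x)+\sum_jg_j(z_j)$, with $g_0$ affine, each $g_j$ a spline, and all terms nonnegative. Lemma \ref{dev} and the equivalence of norms on polynomials give, for $B=B_s(z_j)$,
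\begin{equation}\label{lhs}
kP_n(Bg)\ge c\Big(\sup g_0+\sup_{\operatorname{supp}B}g_j\Big).
\end{equation}
The right side of \eqref{balance} is bounded, so all terms of $g$ are uniformly bounded.

Consider any sequence of B-splines $B=B_s(z_j)$ for which the large observations contribute $o(1)$ to \eqref{balance}. We claim that the coefficient of $B$ in $g_j$ tends to zero. Otherwise, along a subsequence, $g_j$ is a polynomial with sup norm bounded away from zero on every knot interval in the support of $B$. The set $\{g_j<\varkappa\}$ then fills a fraction $o(1)$ of each of these intervals. Since $\{g<\varkappa\}\subset\{g_j<\varkappa\}$, \eqref{mass} shows that the right side of \eqref{balance} tends to zero. This contradicts \eqref{lhs}.

The same argument shows that $\sup g_0\to0$: use the set $\{g_0<\varkappa\}$ and a B-spline whose support contains no large observation.

Thus each $g_j$ tends to zero uniformly outside $O(\log^{2\nu+1}n)$ knot intervals. By Lemma \ref{dev}, two slabs in different coordinates share at most $C(n/k^2+\log n)\le Nn^{-c}$ observations. For B-splines in $z_1$, we may therefore replace $g$ by $g_1$ in \eqref{balance}.

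\emph{Step 4: the contradiction.} Rescale and translate $z_1$ so that the knots are integers and the largest response is located in $[0,1]$. Along a subsequence, its location tends to some $t_0$ and its $\lambda_i$ tends to some $\lambda_*$. We have $\lambda_*\ge a$, since $f\le|b|+CM/(\theta N)=o(M)$. The other large observations and the boundary move to infinity. We may also assume that $g_1$ converges locally uniformly to a spline $G\ge0$ on the line.

By Step 3, $G$ is a combination of B-splines that are positive at $t_0$. It is not zero, because for such a B-spline the right side of \eqref{balance} is at least $\lambda_*B(t_0)+o(1)$. The supports of the B-splines with nonzero coefficient all contain $t_0$, so their union is an interval $[a_-,a_+]$ with integer endpoints. Its length is at least $l+1\ge2$. Hence $t_0\le a_+-1$ or $t_0\ge a_-+1$. The two cases are symmetric, and we assume the first.

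By local linear independence, $G$ is a nonzero polynomial on $[a_+-1,a_+]$. As in Step 3, \eqref{mass} gives
\[
\lambda\{z_1\in[a_+-1,a_+]\}\to0 .
\]
Apply \eqref{balance} to the B-spline with support $[a_+,a_++l+1]$, on which $G=0$. The left side tends to zero, so $\lambda\{z_1\in[a_++r,a_++l]\}\to0$ for every $r\in(0,1)$. By \eqref{mass}, $\lambda\{z_1\in[a_+,a_++r]\}\le Cr+o(1)$. Since $r$ is arbitrary,
\[
\lambda\{z_1\in[a_+-1,a_++l]\}\to0 .
\]
Finally apply \eqref{balance} to the B-spline with support $[a_+-1,a_++l]$. It vanishes at $t_0$, so the right side tends to zero. The left side stays bounded away from zero by \eqref{lhs}, because $G$ is nonzero on $[a_+-1,a_+]$. This is a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thmE}]
Note that $n^{-A}=o(\min\{1,\pi_n\})$, because $\pi_n\ge n^{1-\nu}$.

For the upper bound take $M=(\kappa_0/2)NJ^{-(1-1/\nu)}$, so that $nM^{-\nu}=(2/\kappa_0)^\nu\pi_n$. If $M<n^{1/\nu}$, the bound is trivial. Otherwise $\theta_M=1/J$. By \eqref{base} and its reflection, there is no crossing on $\mathcal I_J$ when $\mathcal E(M)$ holds. By \eqref{tail} and \eqref{sep}, $\Prob(\mathcal E(M)^c)\le C\pi_n$.

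For the lower bound let $K$ be given by Lemma \ref{force} with $a=1/2$. Put $J_0=K$ and
\[
M=\max\{n^{1/\nu},(\kappa_0/2)N(K/J)^{1-1/\nu}\}.
\]
Then $\theta_M\ge K/J$ and $nM^{-\nu}\asymp\min\{1,\pi_n\}$. The probability that one response lies in $[M/2,M]$ and all others lie in $(-M/2,M/2)$ is at least
\[
cnM^{-\nu}(1-CM^{-\nu})^{n-1}\ge cnM^{-\nu}.
\]
By \eqref{sep}, intersecting with $\Omega\cap\mathcal S(M)$ removes only a negligible part of this event. Lemma \ref{force} gives the bound.

Suppose $J\to\infty$ and $\pi_n\to\infty$. Fix $R>1$ and take $M=Rn^{1/\nu}$ and $a=R^{-2}$. Then $J\theta_M\to\infty$. The event in Lemma \ref{force} has probability at least $1-CR^{-\nu}-\exp(-cR^\nu)-o(1)$. Let $n\to\infty$ and then $R\to\infty$.

It remains to justify the remark after the theorem. If $J$ is fixed, then $u_\theta\asymp\dot e_\theta\asymp W_\theta\asymp1$ for any continuous $F$ with a finite mean. In that case Lemma \ref{order} with $\kappa=o(1)$ uses only \eqref{tail} and the fact that $\Prob(|Y-m_\theta|\le\varepsilon\mid X)\to0$ uniformly as $\varepsilon\to0$. These follow from $\E|\eta|^\nu<\infty$ and the uniform continuity of $F$. When $k=o(n^{1-1/\nu})$, choose $M$ with $n^{1/\nu}\ll M\ll N$. Then $\Prob(\mathcal E(M))\to1$, and \eqref{slab} gives \eqref{H} with $\kappa=o(1)$.
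\end{proof}

For quantile fits, with $d=1$, we use two facts. First, the subgradients of $P_n\chi_\alpha(Y-f)$ at $f$ are the functionals $(v-\alpha)P_n$, where $v_i\in[0,1]$ and $v_i=\I(Y_i<f(X_i))$ whenever $Y_i\ne f(X_i)$. Second, $\F$ has dimension $q+l+1$ on a slab and $Y$ has a conditional density. So, almost surely, no $f\in\F$ interpolates more than $q+l+1$ observations in a slab.

The next lemma builds on the invariance property of regression quantiles noted by \citet{KB78}.

\begin{lemma}[Responses above a quantile fit]\label{fresh}
Fix $\alpha$, and let $f=\hat Q_\alpha$ and $\mathcal U=\{i:Y_i>f(X_i)\}$. The fit is unchanged if responses in $\mathcal U$ are moved to other values above $f$. Given the covariates, the set $\mathcal U$ and the responses outside $\mathcal U$, the fit is determined. The responses in $\mathcal U$ are then independent, each with its law given $X_i$ conditioned to exceed $f(X_i)$.
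\end{lemma}

\begin{proof}
Such a move changes the objective by a constant in a neighbourhood of $f$. So $f$ remains a minimizer, and the set of minimizers is unchanged near $f$. By convexity, $f$ is still the minimizer of smallest norm.

Fix the covariates, a set $U_0$ and the responses outside $U_0$. The set of $(Y_i)_{i\in U_0}$ for which $\mathcal U=U_0$ is a union of orthants $\{Y_i>f(X_i),\,i\in U_0\}$, on each of which the fit is the corresponding $f$. Any two such orthants intersect, so there is at most one $f$. Conditioning independent variables on an orthant gives the stated law.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thmQ}]
(i) Work on $\Omega$ and put $\delta=1/J$. For $\alpha\in\mathcal I_J$ let $t=\min(\alpha,1-\alpha)\ge\delta$ and $u=t^{-1/\nu}$. Put $\tilde Q=\tilde\mu+F^{-1}(\alpha)\tilde\sigma$, so that $\|\tilde Q-Q_\alpha\|_\infty=o(u)$. Within a small constant multiple of $u$ from $Q_\alpha(X)$, the conditional density of $Y$ is of order $t/u$.

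Let $f\in\F$ lie in this neighbourhood, and put $\varphi=\I(Y<f)-\alpha$. Then $\E(|\varphi|\mid X)\le Ct$, and $\E(\varphi\mid X)=(t/u)w(X)(f-Q_\alpha)$ with $c\le w\le C$. Interpolated observations contribute $O(k/n)$ to $\|\cdot\|_*$. By \eqref{dev2}, every subgradient $\Gamma$ at $f$ satisfies
\[
\|\Gamma-(t/u)w(f-\tilde Q)P\|_*\le C\sqrt{t\rho}+o(t)=o(t).
\]
In particular, the subgradients at $\tilde Q$ have norm $o(t)$. By Lemma \ref{stab}, any $f$ in the neighbourhood with a subgradient of norm $o(t)$ satisfies $\|f-\tilde Q\|_\infty=o(u)$. Lemma \ref{loc} gives
\begin{equation}\label{qcons}
\|\hat Q_\alpha-Q_\alpha\|_\infty=o(u)\qquad\text{uniformly in }\alpha\in\mathcal I_J .
\end{equation}

Next let $\alpha'=\alpha+\Delta\in\mathcal I_J$, where $\sqrt{\delta\rho}\le\Delta\le2\sqrt{\delta\rho}$. Thus $\rho\ll\Delta\ll t$. Put
\[
p_\alpha=p(F^{-1}(\alpha)),\qquad D=\frac{p_\alpha(\hat Q_{\alpha'}-\hat Q_\alpha)}{\Delta},\qquad
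\varphi=\I(Y<\hat Q_{\alpha'})-\I(Y<\hat Q_\alpha)-\Delta .
\]
By \eqref{qcons}, both fits are within $o(u)$ of $Q_\alpha$. By Condition \ref{c2}, the conditional density between them is $(1+o(1))p_\alpha/\sigma(X)$. Treating the fits as fixed functions, we obtain
\[
\E(\varphi\mid X)=\Delta\{(1+o(1))D/\sigma-1\},\qquad \E(|\varphi|\mid X)\le C\Delta(1+\|D\|_\infty).
\]
Subtracting the optimality conditions at the two levels gives $\|\varphi P_n\|_*\le Ck/n$. Now \eqref{dev2} with $\kappa=\sqrt{\rho/\Delta}$ yields
\[
\|\sigma^{-1}(D-\tilde\sigma)P\|_*=o(1)(1+\|D\|_\infty).
\]
By Lemma \ref{stab}, the same bound holds for $\|D-\tilde\sigma\|_\infty$, and hence $\|D-\sigma\|_\infty=o(1)$. Also $Q_{\alpha'}-Q_\alpha=(1+o(1))\Delta\sigma/p_\alpha$. This proves the claim for steps of size $\Delta$. Any gap of at least $\delta$ is a sum of such steps, and the population increments are positive, so (i) follows.

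\medskip
(ii) Let $\Delta$ be the smallest multiple of $1/J$ that is at least $\sqrt{\log n}/N$, and put $\ell=N\Delta$. Then $\ell\to\infty$ and $\ell=o(\log n)$. Choose grid levels $\alpha_1<\dots<\alpha_R$ in a compact subinterval of $I$, with spacing $\Delta$ and $R\ge c/\Delta\ge n^c$. Let $f_r$ be the fit at $\alpha_r$, and $\mathcal U_r$ the set of observations above it.

\emph{A configuration that forces a crossing.} Let $S$ be the slab $\{z\le1/k\}$, and let $B(z)=(1-kz)_+^l\in\F$. Assume that every slab contains at most $CN$ observations and that $\sum_iB(z_i)\ge c_2N$. Both properties hold on $\Omega$ and depend only on the covariates.

Suppose that $h=f_{r+1}-f_r\ge0$ on $\X$. Let $\omega_i$ be the difference of the values $v_i$ in the optimality conditions at $\alpha_{r+1}$ and $\alpha_r$. Then
\begin{equation}\label{quad}
\sum_i\omega_i\,g(X_i)=\Delta\sum_ig(X_i)\qquad(g\in\F).
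\end{equation}
Observations below $f_r$ have $\omega_i=0$. The interpolated ones have $|\omega_i|\le1$, and there are $O(1)$ of them in each slab. For $i\in\mathcal U_r$ put $\epsilon_i=Y_i-f_r(X_i)>0$. Then $\omega_i\ge0$, with $\omega_i=1$ if $\epsilon_i<h(X_i)$ and $\omega_i=0$ if $\epsilon_i>h(X_i)$. In \eqref{quad}, take first the sum of the B-splines that do not vanish on $S$, and then $B$. This gives
\begin{equation}\label{two}
\sum_{i\in\mathcal U_r,\,X_i\in S}\omega_i\le C_2\ell,\qquad \sum_i\omega_iB(z_i)\ge c_2\ell .
\end{equation}

Fix $a\in(0,1)$ with $C_2a^l\le c_2/2$, and let $S'=\{(1-a)/k\le z\le1/k\}$. In $S'$ choose $l+1$ boxes of the form $[-1/2,1/2]^q\times I'$, where the intervals $I'$ have lengths and mutual distances at least $a/\{(2l+1)k\}$. For constants $H_1,H_2$, consider the configuration:
\begin{enumerate}
\item[(a)] each box contains more than $C_2\ell$ observations of $\mathcal U_r$ with $\epsilon_i\le H_1\Delta$;
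\item[(b)] $S\setminus S'$ contains no observation of $\mathcal U_r$ with $\epsilon_i\le H_2\Delta$.
\end{enumerate}
By (a) and \eqref{two}, each box contains one of these observations with $\omega_i<1$, and there $h(X_i)\le H_1\Delta$. Write $h=x'\beta+h_1(z)$. Nonnegativity gives $|\beta|_1\le h_1(z)$, so $h\le2h_1$ everywhere and $h\ge h_1/2$ on the boxes. Lagrange interpolation of $h_1$ at the $l+1$ points found above gives $h\le H_2\Delta$ on $S$, for a constant $H_2$ that depends only on $H_1,a,l$. Use this $H_2$ in (b). Then
\[
\sum_i\omega_iB(z_i)\le a^lC_2\ell+O(1)<c_2\ell,
\]
contrary to \eqref{two}. So (a) and (b) together force $f_r$ and $f_{r+1}$ to cross.

\emph{Its probability.} Call step $r$ regular if the two covariate properties hold, $\|f_r\|_\infty\le C$, and each box contains at least $cN$ observations of $\mathcal U_r$. By \eqref{qcons}, applied on a fixed interval of levels, and by Lemma \ref{dev}, all steps are regular on $\Omega$.

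Condition at level $\alpha_r$ as in Lemma \ref{fresh}. At a regular step, the events $\{\epsilon_i\le H\Delta\}$, $i\in\mathcal U_r$, are independent, and for fixed $H$ their probabilities lie in $[cH\Delta,CH\Delta]$. Choose $H_1$ so large that the expected count in each box exceeds $2C_2\ell$. Then (a) has conditional probability at least $1/2$, since $\ell\to\infty$. Event (b) is independent of (a), and has conditional probability at least $(1-CH_2\Delta)^{CN}\ge e^{-C\ell}$.

Let $\mathcal A_r$ be the event that $f_1\le\dots\le f_r$ and steps $1,\ldots,r$ are regular. On $\mathcal A_r$, moving responses in $\mathcal U_r$ to other values above $f_r$ changes none of $f_1,\ldots,f_r$ or $\mathcal U_1,\ldots,\mathcal U_r$. So $\mathcal A_r$ is determined by the variables on which we conditioned. Therefore
\[
\Prob(\mathcal A_{r+1})\le(1-e^{-C\ell}/2)\,\Prob(\mathcal A_r).
\]
Since $e^{-C\ell}=n^{-o(1)}$ and $R\ge n^c$, we get $\Prob(\mathcal A_R)\to0$. The probability of no crossing is at most $\Prob(\mathcal A_R)+\Prob(\Omega^c)\to0$.
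\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thmC}]
Work on $\Omega$ with $\delta=1/J$, decreasing $\epsilon$ if necessary so that $\delta\ge\theta_{\min}$. We have $P_n(|Y|\ge T)\asymp\rho$ and $(\log n)/n=o(\rho)$. Lemma \ref{dev} and Condition \ref{c2} therefore give $T\asymp\rho^{-1/\nu}$. With $L$ as in Lemma \ref{order},
\[
Lu_\delta=\rho^{-1/\nu}(\rho/\delta)^{1/(2\nu)}=o(T).
\]
By \eqref{tail} and \eqref{dev2}, for every $\theta\in[\delta,1]$,
\[
[\tilde Y\,\I(|Y|>Lu_\theta)]\le C(Lu_\theta)^{1-\nu}+CT\rho
\le C\{L^{1-\nu}+(\rho/\delta)^{1-1/\nu}\}\,\theta u_\theta .
\]
Thus \eqref{H} holds with $\kappa=o(1)$. Lemma \ref{order} and \eqref{edot} prove the theorem for levels in $[1/2,1-1/J]$, and reflection covers $[1/J,1/2]$. An increment across $1/2$ is the sum of one increment on each side.
\end{proof}

\end{document}
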